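# Nearly matching bounds for approximately piecewise-linear convex optimization on the ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convex objectives are maxima of a moderate number of affine functions, or depend on few directions, and can be evaluated only approximately. Li and Risteski studied minimizing, to accuracy $\epsilon$, a function within $\Delta$ of an arbitrary 1-Lipschitz convex function in $\mathbb R^d$. On the ball, they showed that polynomially many evaluations suffice up to $\Delta\approx\max\{\epsilon^2/\sqrt d,\ \epsilon/d\}$ and no further. Their hard functions have infinitely many affine pieces.

We determine how much of this barrier remains for a maximum of $m$ unknown affine functions whose slopes have norm at most 1 and span at most $r\le\min\{m,d\}$ dimensions. On the Euclidean unit ball, for $\epsilon\le 1/24$ and up to factors polylogarithmic in $d/\epsilon$, the threshold is

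$$\min\left\{\frac{\epsilon}{\sqrt d},\ \max\left\{\frac{\epsilon^2}{\sqrt{\min\{\ln(em),\,r\}}},\ \frac{\epsilon}{r}\right\}\right\}.$$

The two terms of the original threshold thus behave very differently. For $\epsilon\le1/d$, the barrier $\epsilon/d$ already occurs with $d$ pieces. At $\epsilon=1/\sqrt d$, functions with polynomially many pieces tolerate nearly $\sqrt d$ times more error than general convex functions. One polynomial-time algorithm, which knows neither $m$ nor $r$, attains the threshold in all regimes.

## 1 Introduction

Suppose that we can evaluate a function $\tilde f$ that differs everywhere by at most $\Delta$ from a convex function $f$. The error is arbitrary, so averaging does not remove it. How large can $\Delta$ be if we want an $\epsilon$-minimizer after $\mathrm{poly}(d,1/\epsilon)$ evaluations?

For 1-Lipschitz $f$ on a ball, Li and Risteski [LR16] proved that the answer is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. They also observed that the answer for linear $f$ is the larger quantity $\epsilon/\sqrt d$. To get below it, they hid a linear function inside a curved one, built as the upper envelope of a continuum of tangent planes.

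Many objectives lie between these extremes. The largest violation in a system of linear inequalities, the largest residual of a regression, and the worst-case loss in a matrix game are all maxima of finitely many affine functions. We ask how far the guarantee of [LR16] can be improved for such functions.

Let $m$ be the number of pieces and $r$ the dimension spanned by their slopes. Put

$$\lambda=\min\{\ln(em),r\},\qquad T=\min\left\{\frac{\epsilon}{\sqrt d},\ \max\left\{\frac{\epsilon^2}{\sqrt\lambda},\frac{\epsilon}{r}\right\}\right\}.\tag{1}$$

Both statements below concern the unit ball and slopes of norm at most 1.

**Theorem** (Algorithmic upper bound, informal). *If $\Delta$ is below $T$ by a logarithmic factor, an $\epsilon$-minimizer can be found in time $\mathrm{poly}(d,1/\epsilon)$ without knowing $m$ or $r$. For $\epsilon\ge e^{-d}$, a constant factor is enough.*

**Theorem** (Information-theoretic lower bound, informal). *Let $\epsilon\le1/24$ and $r\le\min\{m,d\}$. If $\Delta$ is above $T$ by a polylogarithmic factor, no algorithm finds an $\epsilon$-minimizer with $\mathrm{poly}(d,1/\epsilon)$ evaluations.*

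Taking $m=\infty$ and $r=d$ recovers the threshold of [LR16], and $m=r=1$ recovers the linear case. For $r=d$ and $d\le m\le\mathrm{poly}(d)$ there are three regimes, shown here without logarithms. In the middle one the threshold does not depend on the dimension.

| Accuracy | General convex $f$ [LR16] | Polynomially many pieces |
|---|---|---|
| $\epsilon\ge d^{-1/2}$ | $\epsilon^2/\sqrt d$ | $\epsilon/\sqrt d$ |
| $d^{-1}\le\epsilon\le d^{-1/2}$ | $\epsilon/d$ | $\epsilon^2$ |
| $\epsilon\le d^{-1}$ | $\epsilon/d$ | $\epsilon/d$ |

Formula (1) also settles the case of low effective dimension. For example, an arbitrary 1-Lipschitz convex function of $\sqrt d$ unknown directions tolerates as much error as a linear function, up to logarithms.

## 2 Prior work

On the algorithmic side, Dyer, Kannan and Stougie [DKS14] analyzed local search under smoothness assumptions. Belloni, Liang, Narayanan and Rakhlin [BLNR15] showed that simulated annealing tolerates $\Delta=O(\epsilon/d)$. Li and Risteski [LR16] reached $\epsilon^2/\sqrt d$ with a second algorithm, based on the gradient estimator of [FKM05].

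On the side of lower bounds, Singer and Vondrák [SV15] gave superpolynomial bounds for erroneous oracles, and [LR16] found the right order. Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [PPTG] sharpened the logarithms, proving that $N$ queries fail at error $O(\epsilon^2\sqrt{\log N/d}+\epsilon\log N/d)$. They also treated smooth and strongly convex classes. Their hard function uses the support function of a spherical belt, and each block of our construction adapts and discretizes it. Neither their function nor that of [LR16] is piecewise linear. Maxima of linear functions do appear in recent lower bounds for exact evaluations [Ker26, ZZQL26], where the complexity is polynomial. We know of no earlier determination of the error threshold in terms of $m$ or $r$.

Our algorithm borrows several ideas:

- Diakonikolas and Guzmán [DG24] related the cost of smoothing to the width of the set of subgradients, and applied this to piecewise-linear functions in parallel optimization.
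- Reading a gradient from the mean of a localized Gibbs measure is the idea behind Entropy-SGD [C+17].
- Our bound $r/\beta$ on the bias at inverse temperature $\beta$ is a relative of the bound $d/\beta$ of Kalai and Vempala [KV06].
- Exploring in an ellipsoid adapted to the boundary comes from [AHR08].
- Sampling from perturbed log-concave densities goes back to [AK91].

## 3 Overview of results

Let $\mathcal K$ be the Euclidean unit ball of $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Algorithms are randomized and adaptive, and they query only points of $\mathcal K$. Time counts evaluations and operations on real numbers.

**Definition 3.1.** Let $f(x)=\sup_{a\in\mathcal A}\{\langle a,x\rangle+b_a\}$ be finite, where $\mathcal A$ is a nonempty set of vectors of norm at most 1. The *number of pieces* is the cardinality of $\mathcal A$. The *rank* is $\dim\operatorname{span}\mathcal A$. The *width* is $\mathbb E\sup_{a\in\mathcal A}\langle a,\xi\rangle$ for a standard Gaussian vector $\xi$. We write $\mathcal F(m,r)$ for the functions that have such a representation with at most $m$ pieces and rank at most $r$.

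We allow $m=\infty$. The class $\mathcal F(\infty,d)$ contains every 1-Lipschitz convex function on $\mathcal K$.

**Definition 3.2.** A *$\Delta$-approximation* of $f$ is a measurable $\tilde f:\mathcal K\to\mathbb R$ with $|\tilde f-f|\le\Delta$ on $\mathcal K$. An algorithm with access to $\tilde f$ *succeeds* if it outputs $\tilde x\in\mathcal K$ with $\tilde f(\tilde x)\le\inf_{\mathcal K}\tilde f+\epsilon$.

Only $\Delta\le\epsilon$ is of interest, since otherwise one can take $f=0$ and lower it by $\Delta$ at a single random point. All results below also hold if success means $f(\tilde x)\le\min_{\mathcal K} f+\epsilon$.

**Theorem 3.1** (Information-theoretic lower bound). *There is an absolute constant $C$ with the following property. Let $1\le r\le\min\{m,d\}$, $0<\epsilon\le1/24$ and $N\ge\max\{d,2\}$, and suppose that*

$$C(\log N)^2\,T\le\Delta\le\epsilon .$$

*For every algorithm making at most $N$ queries, there are $f\in\mathcal F(m,r)$ and a $\Delta$-approximation $\tilde f$ on which it succeeds with probability at most $1/4$. The function $\tilde f$ is itself 1-Lipschitz and piecewise linear.*

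At high accuracy the construction gives an exponential bound. Its exponent has the same order as the one that follows from [PPTG] for unrestricted convex functions.

**Theorem 3.2** (Lower bound with $d$ pieces). *Let $0<\epsilon\le1/d$ and $4800\,\epsilon/d\le\Delta\le\epsilon$. An algorithm that succeeds with probability above $1/4$ on all $\Delta$-approximations of functions in $\mathcal F(d,d)$ needs at least $2^{\,d\Delta/(1200\epsilon)-4}$ queries.*

The upper bound uses only the rank and the width.

**Theorem 3.3** (Algorithmic upper bound). *There is an algorithm that takes $d$ and $\epsilon,\delta\in(0,1)$, runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$, and has the following guarantee. Let $f$ have rank at most $r$, where $1\le r\le d$, and width at most $\omega>0$. Put $D=d+\ln(1/\epsilon)$ and*

$$T'=\min\left\{\frac{\epsilon}{\sqrt D},\ \max\left\{\frac{\epsilon^2}{\omega},\frac\epsilon r\right\}\right\}.$$

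*If $\Delta\le2^{-13}T'$, the algorithm succeeds on every $\Delta$-approximation of $f$ with probability at least $1-\delta$.*

A function in $\mathcal F(m,r)$ has width at most $\min\{\sqrt{2\ln m},\sqrt r\}\le\sqrt{2\lambda}$. Theorem 3.3 therefore tolerates error of order $T\sqrt{d/D}$. Together with Theorem 3.1, this proves that (1) is the threshold up to polylogarithmic factors.

### 3.1 Proof techniques

Earlier lower bounds confine the informative queries to a small round core, where a hidden linear function is almost constant. A polytope with few facets is a poor substitute for a round core. We instead take many low-dimensional polyhedral cones and make their heights share one budget. A query can give a large height to some cones, but at least half of them remain small. The objective drops substantially only if all cones in a hidden random set are large at once.

For the algorithm, we reweight a Gaussian around the current point by $e^{-\beta\tilde f}$. The displacement of its mean gives an affine lower bound on $f$. The slack in this bound is controlled both by the width and by the rank, while the effect of the error depends on the scale of the Gaussian. Near the boundary we flatten the Gaussian to keep the queries feasible. On the ball, the extra error that this causes is bounded by a known affine function, so we can correct for it.

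## 4 Information-theoretic lower bound

We begin with the usual reduction, as in [SV15, LR16].

**Lemma 4.1.** *Let $\Delta\le\epsilon$, let $\ell\ge3$ be an integer, and let $G:\mathcal K\to[0,\infty)$ be fixed and continuous. Let $f$ be a random continuous function that always satisfies $\min_{\mathcal K} f\le-3\epsilon$, and suppose that*

$$\Pr\big[|f(x)-G(x)|>\Delta\big]\le2^{1-\ell}\quad\text{for every }x\in\mathcal K.$$

*Put $\tilde f=\operatorname{median}\{f-\Delta,\,G,\,f+\Delta\}$. Every algorithm making fewer than $2^{\ell-3}$ queries succeeds with probability at most $1/4$ on some realization of $\tilde f$.*

*Proof.* Fix the algorithm's randomness and run it on $G$. Its queries and output form at most $2^{\ell-3}$ points that do not depend on $f$. With probability at least $3/4$, we have $|f-G|\le\Delta$, and hence $\tilde f=G$, at all of them. The run on $\tilde f$ is then identical. Its output satisfies $\tilde f(\tilde x)\ge0$ and $f(\tilde x)\ge-\epsilon$, whereas $\min\tilde f\le-2\epsilon$ and $\min f\le-3\epsilon$. Averaging over the algorithm's randomness finishes the proof. $\square$

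We use two standard facts about the unit sphere of $\mathbb R^k$. First, if $w$ is uniform on the sphere, $u$ is a unit vector and $\theta\ge0$, then

$$\Pr[\langle w,u\rangle>\theta]\le e^{-k\theta^2/2}.\tag{2}$$

Second, the sphere has a $\frac12$-net $\mathcal N$ with at most $5^k$ points. The function $h(y)=\max_{a\in\mathcal N}\langle a,y\rangle$ then satisfies $h(y)\ge|y|/2$. We fix a maximizer $a(y)$ for each $y$, breaking ties by a fixed order.

### 4.1 The hard family

Choose integers $k,p\ge1$ and $\ell\ge3$ with $p(k+1)\le d$. Set

$$s=\min\{\ell,p\},\qquad\theta=\min\{1,2\sqrt{\ell/k}\},\qquad\kappa=3\epsilon,$$

and assume that

$$8\kappa\sqrt s\le1.\tag{3}$$

Split the first $p(k+1)$ coordinates of $x$ into $p$ blocks $(t_j,y_j)\in\mathbb R\times\mathbb R^k$. The remaining coordinates play no role.

**Construction 4.1.** Choose a uniformly random $S\subseteq[p]$ of size $s$, and independent uniform unit vectors $w_j\in\mathbb R^k$ for $j\in S$. Put $\mathcal N_j=\{a\in\mathcal N:\langle a,w_j\rangle\le\theta\}$ for $j\in S$, and $\mathcal N_j=\mathcal N$ otherwise. Let $f$ be the maximum of the following affine functions:

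$$\begin{aligned}
&\text{walls:}&&\tfrac12\big(\langle a,y_j\rangle-t_j\big)-\kappa&&(j\in[p],\ a\in\mathcal N_j),\\
&\text{budget:}&&\tfrac1{\sqrt p}\Big(\sum_{j=1}^pt_j-\theta\sqrt s\Big)-\kappa,\\
&\text{hidden pieces:}&&-2\kappa\sqrt s\,\big(\langle w_j,y_j\rangle+2\theta(t_j+2\kappa)\big)&&(j\in S).
\end{aligned}$$

The term $2\theta(t_j+2\kappa)$ has a specific purpose. Without it, an algorithm could spend the whole budget on block $j$ and test whether $j\in S$ by making the corresponding hidden piece positive.

**Construction 4.2.** Let $W(x)$ be the maximum of the budget piece and the $p$ quantities $\frac12(h(y_j)-t_j)-\kappa$. Put $G=\max\{W,0\}$. Neither function depends on $S$ or the $w_j$.

**Lemma 4.2.** *The function $f$ belongs to $\mathcal F(p5^k+s+1,\ p(k+1))$, and $\min_{\mathcal K}f\le-3\epsilon$.*

*Proof.* The bounds on the number of pieces and the rank are immediate. The three types of slope have norms $1/\sqrt2$, $1$ and $2\kappa\sqrt{s(1+4\theta^2)}$. The last is at most 1 by (3).

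Let $x^*$ have $(t_j,y_j)=(\theta,w_j)/(2\sqrt s)$ for $j\in S$, and zeros elsewhere. Then $|x^*|^2=(1+\theta^2)/4\le1$. At $x^*$ every wall is at most $-\kappa$, by the definition of $\mathcal N_j$. The budget piece is at most $-\kappa$ because $\sum_jt_j=\theta\sqrt s/2$. Each hidden piece is at most $-2\kappa\sqrt s\,\langle w_j,y_j\rangle=-\kappa$. $\square$

For a point $x$, let $L(x)$ be the set of the $\lceil p/2\rceil$ indices with smallest $t_j$, with ties broken by index. Call $x$ *typical* if:

1. $S\cap L(x)\ne\emptyset$;
2. for every $j\in S$, we have $a(y_j)\in\mathcal N_j$ and $|\langle w_j,y_j\rangle|\le\theta|y_j|$.

**Lemma 4.3.** *Every fixed $x$ is typical with probability at least $1-2^{1-\ell}$.*

*Proof.* Condition 1 always holds if $s=p$. Otherwise $s=\ell$, and it fails with probability $\binom{\lfloor p/2\rfloor}{s}/\binom ps\le2^{-\ell}$. Condition 2 always holds if $\theta=1$. Otherwise, by (2), it fails with probability at most $3se^{-k\theta^2/2}\le3\ell e^{-2\ell}\le2^{-\ell}$. $\square$

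**Lemma 4.4.** *At every typical point, $G-\Delta_0\le f\le G$, where*

$$\Delta_0=\frac{48\,\epsilon s\theta^2}{p}+432\,\epsilon^2\theta\sqrt s.\tag{4}$$

*Proof.* Write $\tau_j=t_j+2\kappa$ and $u_j=\langle w_j,y_j\rangle+2\theta\tau_j$. By condition 2, none of the maximizers $a(y_j)$ has been deleted. Therefore

$$f=\max\{W,H\},\qquad H=-2\kappa\sqrt s\,\min_{j\in S}u_j .$$

The definition of $G$ gives $|y_j|\le2h(y_j)\le2(\tau_j+2G)$ for all $j$. Condition 2 then yields

$$-4\theta G\le u_j\le4\theta(\tau_j+G)\qquad(j\in S).\tag{5}$$

By the left inequality and (3), $H\le8\kappa\sqrt s\,\theta G\le G$. Hence $f\le G$, with equality when $W\ge0$.

Now suppose that $W<0$, so $G=0$. All $\tau_j$ are then nonnegative. Since the budget piece is negative,

$$\sum_j\tau_j\le\theta\sqrt s+\kappa\sqrt p+2\kappa p\le\theta\sqrt s+3\kappa p.$$

Take $j\in S\cap L(x)$. At least $p/2$ indices $i$ have $\tau_i\ge\tau_j$, so $\tau_j\le2(\theta\sqrt s/p+3\kappa)$. The right inequality in (5) gives

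$$f\ge H\ge-8\kappa\sqrt s\,\theta\tau_j\ge-\frac{16\kappa s\theta^2}{p}-48\kappa^2\theta\sqrt s=-\Delta_0.\qquad\square$$

Lemma 4.1 therefore applies whenever $\Delta_0\le\Delta\le\epsilon$. Since $f$ and $G$ are 1-Lipschitz and piecewise linear, so is $\tilde f$.

### 4.2 Choosing the parameters

*Proof of Theorem 3.1.* Let $\ell=\lceil\log_2(N+1)\rceil+3$. Then $N<2^{\ell-3}$ and $\ln r\le\ell=O(\log N)$. We give one instance for each of the two terms of the minimum in (1).

For the first term, take $f(x)=-3\epsilon\langle w,x\rangle$ with $w$ uniform on the unit sphere of $\mathbb R^d$, and $G=0$. By (2), Lemma 4.1 applies once $\Delta\ge6\epsilon\sqrt{\ell/d}$. If $r<8$, then $T\ge\epsilon/(8\sqrt d)$, and this instance proves the theorem.

For the second term, assume $r\ge8$ and put

$$k=\min\Big\{\max\{1,\lfloor\log_5(m/r)\rfloor\},\ \lfloor r/8\rfloor\Big\},\qquad p_0=\lfloor r/(8k)\rfloor .$$

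Then $p_0\ge1$, $kp_0\ge r/16$ and $5^k\le5m/r$. For any $p\le p_0$, Construction 4.1 has rank at most $r$ and at most $p(5^k+2)\le\frac r8\cdot\frac{7m}r\le m$ pieces.

We also have $\lambda\le16k\ell$. Indeed, either $k=\lfloor r/8\rfloor$ and $r\le16k$, or $m<r5^{k+1}$ and $\ln(em)\le1+\ell+4k$. Consequently

$$\theta\le2\sqrt{\ell/k}\le8\ell/\sqrt\lambda .$$

*Case 1: $24\epsilon\sqrt\ell\le1$.* Take $p=p_0$. Condition (3) holds, and (4) gives

$$\Delta_0\le\frac{192\,\epsilon\ell^2}{kp_0}+432\,\epsilon^2\theta\sqrt\ell=O\Big(\frac{\epsilon\ell^2}r+\frac{\epsilon^2\ell^{3/2}}{\sqrt\lambda}\Big).$$

*Case 2: $24\epsilon\sqrt\ell>1$.* Take $p=1$, so $s=1$. Condition (3) holds because $\epsilon\le1/24$. Since $\theta\le1<24\epsilon\sqrt\ell$, (4) gives $\Delta_0=O(\epsilon^2\theta\sqrt\ell)=O(\epsilon^2\ell^{3/2}/\sqrt\lambda)$.

In both cases $\Delta_0=O(\ell^2\max\{\epsilon^2/\sqrt\lambda,\epsilon/r\})$, as required. $\square$

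*Proof of Theorem 3.2.* The hypotheses force $d\ge4800$. Take $k=1$, $p=\lfloor d/8\rfloor$ and $\ell=\lfloor d\Delta/(1200\epsilon)\rfloor$. Then $4\le\ell\le d/1200$, so $s=\ell$ and $\theta=1$. Condition (3) follows from $\epsilon\le1/d$. There are at most $6p+1\le d$ pieces, and

$$\Delta_0\le768\,\epsilon\ell/d+432\,\epsilon\ell/d\le\Delta.$$

By Lemma 4.1, at least $2^{\ell-3}$ queries are needed. $\square$

## 5 Algorithmic upper bound

For $|x|<1$, put $q_x=1-|x|^2$. Let $M_x$ be the symmetric matrix that multiplies the direction of $x$ by $q_x$ and its orthogonal complement by $\sqrt{q_x}$, with $M_0=I$. Let $Z$ be the ball of radius $1/3$ about the origin.

The algorithm queries only points $x+M_xz$ with $z\in Z$. These lie in $\mathcal K$, because

$$|x+M_xz|^2\le|x|^2+q_x(2|z|+|z|^2)\le1 .$$

We first describe a run with a given error parameter $\Delta$. The number of samples $n$ is a sufficiently large polynomial.

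---

**Algorithm 1** Descent with localized Gibbs measures

Set $\alpha=\epsilon/8$, $\sigma=8\Delta/\alpha$, $J=\lfloor2/\alpha\rfloor$, $R=\lceil4/\alpha^4\rceil$ and $x_1=0$.

For $t=1,\dots,R$, with $x=x_t$:

1. For $j=1,\dots,J$, put $\beta=j/\sigma$ and use Lemma 5.3 to draw $n$ independent samples from the density on $Z$ proportional to
$$\exp\big(-\beta\tilde f(x+M_xz)-|z|^2/(2\sigma^2)\big).$$
Let $\hat z$ be their average. Leave this loop as soon as $|\hat z|\ge2\sigma\sqrt d$.
2. With the last values of $\beta$ and $\hat z$, set $\hat g=-\hat z/(\beta\sigma^2)$ and $v_t=M_x^{-1}\hat g+\alpha x/q_x$.
3. Let $x_{t+1}$ be the projection of $x_t-\alpha^3v_t/4$ onto $(1-\alpha)\mathcal K$.

Output the queried point with the smallest value of $\tilde f$.

---

**Lemma 5.1** (Main lemma). *Suppose that $2^{-12}\epsilon/D\le\Delta\le2^{-12}T'$ and $|\tilde f-f|\le\Delta$. A round started at any $x\in(1-\alpha)\mathcal K$ can be implemented in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta'))$ so that the following holds with probability at least $1-\delta'$. Its vector $v$ satisfies $|v|\le2/\alpha$, and it queries a point $x'$ with*

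$$f(x')-f(y)\le\langle v,x-y\rangle+3\alpha\qquad\text{for all }y\in\mathcal K.$$

*Proof of Theorem 3.3.* Run Algorithm 1 with each error parameter $2^{i-12}\epsilon/D$, for integers $0\le i\le\frac12\log_2D$, and return the best output. The sampler uses a preset number of steps, so every run takes polynomial time.

Since $\epsilon/D\le T'\le\epsilon/\sqrt D$, one of these parameters lies in $(2^{-13}T',2^{-12}T']$. It bounds the true error, so we call it $\Delta$ and consider its run. Apply Lemma 5.1 with $\delta'=\delta/R$. With probability at least $1-\delta$, its conclusion holds in all rounds.

Let $x^*$ minimize $f$ on $\mathcal K$, and put $y=(1-\alpha)x^*$ and $\eta=\alpha^3/4$. Summing the inequalities

$$|x_{t+1}-y|^2\le|x_t-y|^2-2\eta\langle v_t,x_t-y\rangle+\eta^2|v_t|^2$$

gives

$$\frac1R\sum_{t=1}^R\langle v_t,x_t-y\rangle\le\frac1{2\eta R}+\frac{2\eta}{\alpha^2}\le\alpha .$$

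Some queried point therefore has $f$-value at most $f(y)+4\alpha\le f(x^*)+5\alpha$. The output satisfies $\tilde f(\tilde x)\le f(x^*)+5\alpha+\Delta$. As $5\alpha+2\Delta\le\epsilon$, it is an $\epsilon$-minimizer of both $\tilde f$ and $f$. $\square$

### 5.1 Affine lower bounds from Gibbs measures

Fix $x$. Definition 3.1 defines $f$ on all of $\mathbb R^d$, so $\phi(z)=f(x+M_xz)$ is convex and 1-Lipschitz on $\mathbb R^d$. For $\beta\ge0$, let $\pi_\beta$ be the probability measure on $\mathbb R^d$ with density proportional to $\exp(-\beta\phi(z)-|z|^2/(2\sigma^2))$. Let $\bar z_\beta$ be its mean. These measures are used only in the analysis.

We use Hargé's inequality [Har04]: if $z$ has a log-concave density with respect to $N(0,\sigma^2I)$, then $\mathbb E\,\psi(z-\mathbb Ez)\le\mathbb E\,\psi(\sigma\xi)$ for every convex $\psi$, where $\xi$ is standard Gaussian. Under $\pi_\beta$ it gives

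$$\operatorname{Cov}(z)\preceq\sigma^2I,\qquad\operatorname{Var}\phi(z)\le\mathbb E|z-\bar z_\beta|^2\le\sigma^2d,\qquad\mathbb E\,e^{|z-\bar z_\beta|^2/(4\sigma^2)}\le2^{d/2}.\tag{6}$$

**Lemma 5.2.** *Let $\beta>0$ and $g=-\bar z_\beta/(\beta\sigma^2)$. Then $|g|\le1$, and there is a number $B$ such that*

$$\phi(u)\ge\mathbb E_{\pi_\beta}\phi+\langle g,u\rangle-B\quad\text{for all }u\in\mathbb R^d,\qquad B\le\min\Big\{\sigma\omega,\ \frac{r-|\bar z_\beta|^2/\sigma^2}\beta\Big\}.$$

*Proof.* Integration by parts gives $\mathbb E[\beta\nabla\phi(z)+z/\sigma^2]=0$. Thus $g=\mathbb E\nabla\phi(z)$, and $|g|\le1$. Averaging $\phi(u)\ge\phi(z)+\langle\nabla\phi(z),u-z\rangle$ over $z$ gives the affine lower bound with $B=\mathbb E\langle\nabla\phi(z),z\rangle$.

For the rank bound, let $P$ be the orthogonal projection onto $V=\operatorname{span}(M_x\mathcal A)$. The gradient of $\phi$ lies in $V$, and hence so does $\bar z_\beta$. Integrating by parts against the vector field $Pz$ gives

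$$\beta B=\dim V-\mathbb E|Pz|^2/\sigma^2\le r-|\bar z_\beta|^2/\sigma^2 .$$

For the width bound, note that $\langle\nabla\phi(z),u\rangle\le\sup_{a\in\mathcal A}\langle a,M_xu\rangle$ for all $u$, and that $\langle g,\bar z_\beta\rangle\le0$. Hargé's inequality gives

$$B\le\mathbb E\langle\nabla\phi(z),z-\bar z_\beta\rangle\le\sigma\,\mathbb E\sup_{a\in\mathcal A}\langle a,M_x\xi\rangle\le\sigma\omega .$$

The last step is Jensen's inequality: adding $(I-M_x^2)^{1/2}\xi'$ to $M_x\xi$, with $\xi'$ an independent copy of $\xi$, produces a standard Gaussian. $\square$

### 5.2 Sampling

The next lemma is standard in substance [AK91, BLNR15]. We prove the form that we need.

**Lemma 5.3.** *Let $U$ be convex and $L$-Lipschitz on $Z$, and let $\tilde U$ be measurable with $|\tilde U-U|\le1/4$. Using values of $\tilde U$ on $Z$, one can sample from the density proportional to $e^{-\tilde U}$ on $Z$, within total variation distance $\zeta$, in time $\mathrm{poly}(d,L,\log(1/\zeta))$.*

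*Proof.* Let $\mu$ and $\tilde\mu$ be the laws defined by $U$ and $\tilde U$. Their densities agree within a factor $e^{1/2}$. Put $\rho=1/(100(L+d))$ and $\gamma=\rho/(100d)$.

Consider the lazy Metropolis chain for $\tilde\mu$. With probability $1/2$ it stays put. Otherwise it proposes a uniform point within distance $\rho$, and rejects it if it is outside $Z$. A proposal in $Z$ is accepted with probability at least $e^{-1/2-L\rho}\ge1/2$.

Let $z,z'\in Z$ with $|z-z'|\le\gamma$. The set

$$\{(1-9\rho^2)z+u:\ \langle u,z\rangle\le0,\ |u|\le\rho-3\rho^2-\gamma\}$$

lies in $Z$ and within distance $\rho$ of both points. Its volume is at least a quarter of that of a proposal ball. The transition laws from $z$ and $z'$ therefore share mass at least $1/16$.

Take $E\subseteq Z$ with $\tilde\mu(E)\le1/2$. Let $E_1\subseteq E$ and $E_2\subseteq Z\setminus E$ consist of the points that cross to the other side with probability less than $1/32$, and let $E_3$ be the rest of $Z$. Then $\operatorname{dist}(E_1,E_2)\ge\gamma$, and the stationary flow out of $E$ is at least $\tilde\mu(E_3)/64$.

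The isoperimetric inequality for log-concave measures [LS93] states that $\mu(E_3)\ge(2\gamma/\operatorname{diam}Z)\min\{\mu(E_1),\mu(E_2)\}$. Hence

$$\tilde\mu(E_3)\ge\gamma\min\{\tilde\mu(E_1),\tilde\mu(E_2)\}\ge\gamma\big(\tilde\mu(E)-\tilde\mu(E_3)\big),$$

and the conductance $\Phi$ is at least $\gamma/128$.

By [LS93], a lazy reversible chain started from a law with density at most $A$ relative to the stationary law is within total variation distance $\sqrt A(1-\Phi^2/2)^i$ of it after $i$ steps. The uniform law on $Z$ has $A\le e^{L+1}$, which proves the lemma. $\square$

### 5.3 Proof of Lemma 5.1

The hypothesis on $\Delta$ and the choice of parameters give

$$\sigma\le\frac1{64\sqrt D},\qquad\min\{\sigma\omega,\,8r\Delta\}\le\alpha .\tag{7}$$

Every $\beta$ in the inner loop satisfies $\beta\sigma\ge1$ and $\beta\Delta\le1/4$. The value at $j=J$ is at least $1/(8\Delta)$.

Write $\tilde\pi_\beta$ for the target law in step 1. Lemma 5.3 applies to it with $L=\beta+\sigma^{-2}=\mathrm{poly}(d,1/\epsilon)$. For the analysis, imagine that samples are drawn for all $J$ values of $\beta$. Take $n$ polynomially large and $\zeta=\delta'/(2nJ)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ the following hold for all these $\beta$:

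- (a) The average $\hat z$ is within $\sigma\alpha/4$ of the mean of $\tilde\pi_\beta$.
- (b) If $E_\beta=\{z:\phi(z)\le\mathbb E_{\pi_\beta}\phi+\alpha\}$ has $\tilde\pi_\beta$-measure at least $\alpha^2/8$, then some sample lies in $E_\beta$.

We work on this event.

**Step 1: the effect of the error and the truncation.** Suppose that $|\bar z_\beta|\le4\sigma\sqrt d$. This is less than $1/6$, so (6) and (7) give

$$\tau:=\pi_\beta(\mathbb R^d\setminus Z)\le2^{d/2}e^{-1/(144\sigma^2)}\le e^{-27D}\le\alpha^2/64 .$$

The density $\chi=d\tilde\pi_\beta/d\pi_\beta$ vanishes outside $Z$. On $Z$ it lies between $e^{-2\beta\Delta}$ and $e^{2\beta\Delta}/(1-\tau)$, so $|\chi-1|\le3\beta\Delta+4\tau$ there. Thus

$$\|\chi-1\|_{L^2(\pi_\beta)}\le3\beta\Delta+4\tau+\sqrt\tau\le3\beta\Delta+\alpha/4 .$$

The two means differ by $\mathbb E_{\pi_\beta}[(\chi-1)(z-\bar z_\beta)]$. By Cauchy–Schwarz and the covariance bound in (6), this vector has norm at most $\sigma\|\chi-1\|_{L^2(\pi_\beta)}$. Together with (a), this gives

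$$|\hat z-\bar z_\beta|\le\sigma(3\beta\Delta+\alpha/2)\le\sigma,\qquad|\hat g-g|\le\frac{3\Delta}\sigma+\frac\alpha{2\beta\sigma}\le\alpha .\tag{8}$$

By (6) and (7), $\operatorname{Var}_{\pi_\beta}\phi\le1$. Cantelli's inequality then gives $\pi_\beta(E_\beta)\ge\alpha^2/2$, so $\tilde\pi_\beta(E_\beta)\ge e^{-1/2}(\alpha^2/2-\tau)\ge\alpha^2/8$. By (b), some sample gives a point $x'=x+M_xz$ with

$$f(x')\le\mathbb E_{\pi_\beta}\phi+\alpha .\tag{9}$$

**Step 2: the assumption of Step 1 holds throughout the loop.** We have $\bar z_0=0$ and $\frac{d}{d\beta}\bar z_\beta=-\operatorname{Cov}_{\pi_\beta}(z,\phi(z))$. By (6), this derivative has norm at most $\sigma^2\sqrt d$. Increasing $\beta$ by $1/\sigma$ therefore moves the mean by at most $\sigma\sqrt d$, and the assumption holds for $j=1$.

If it holds at some $j$ and the loop continues, then (8) gives $|\bar z_\beta|\le2\sigma\sqrt d+\sigma\le3\sigma\sqrt d$. It therefore holds at $j+1$.

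**Step 3: the slack is small.** From now on, let $\beta$ be the last value used. If $|\hat z|\ge2\sigma\sqrt d$, then $|\bar z_\beta|\ge\sigma\sqrt d\ge\sigma\sqrt r$ by (8), and Lemma 5.2 gives $B\le0$. Otherwise $j=J$, and it gives $B\le\min\{\sigma\omega,8r\Delta\}$. By (7), $B\le\alpha$ in both cases.

**Step 4: the correction at the boundary.** Let $y\in\mathcal K$, and put $u=M_x^{-1}(y-x)$ and $b=\langle x,x-y\rangle/q_x$. Then $1+b=(1-\langle x,y\rangle)/q_x>0$, and

$$|y-x|^2=|y|^2-|x|^2+2\langle x,x-y\rangle\le q_x(1+2b).$$

It follows that

$$|u|^2=\frac{|y-x|^2}{q_x}+\frac{\langle x,y-x\rangle^2}{q_x^2}\le(1+b)^2 .$$

So $|u|$ is bounded by $1+b$, a known affine function of $y$. By (8),

$$\langle g,u\rangle\ge\langle\hat g,u\rangle-\alpha(1+b)=\langle v,y-x\rangle-\alpha .$$

Combining this with Lemma 5.2, Step 3 and (9), we obtain

$$f(y)=\phi(u)\ge f(x')+\langle v,y-x\rangle-3\alpha .$$

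Finally, $q_x\ge\alpha$ and $|\hat g|\le1+\alpha$, so $|v|\le(1+2\alpha)/q_x\le2/\alpha$. $\square$

## 6 Discussion and open problems

### 6.1 Other scales and other classes

For slopes of norm at most $L$ on a ball of radius $\rho$, apply the results to $f(\rho x)/(L\rho)$. For $\epsilon\le L\rho/24$, the only change in (1) is that $\epsilon^2/\sqrt\lambda$ becomes $\epsilon^2/(L\rho\sqrt\lambda)$.

Theorem 3.3 is also tight in terms of width and rank, up to logarithms, when $\epsilon\le1/24$ and $\sqrt{2\ln r}\le\omega\le\sqrt r$. To see this, apply Theorem 3.1 with $m=\lfloor e^{\omega^2/2}\rfloor$. The two appearances of $d$ in $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ thus stand for different quantities: the first is a squared width, and the second is a rank.

Small width does not require few pieces. Consider an empirical risk $\frac1n\sum_i\psi_i(\langle a_i,x\rangle)$ with $|a_i|\le1$ and 1-Lipschitz convex losses $\psi_i$, such as the hinge loss. Its width is at most $\frac1n\sum_i\mathbb E|\langle a_i,\xi\rangle|\le1$. For $\epsilon\ge1/\sqrt d$, such objectives therefore tolerate error of order $\epsilon/\sqrt d$, as linear functions do. We do not know their threshold for smaller $\epsilon$. It also remains open to close the logarithmic gap between Theorems 3.1 and 3.3.

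### 6.2 Dependence on the body

Theorem 3.3 does not extend to every convex body. On the probability simplex in $\mathbb R^d$, take $f(x)=\max_{i\in S}(-x_i)$ for a random set $S$ of size $s=\lceil\ln^2d\rceil$. This function has $s$ pieces and minimum $-1/s$. A fixed point has at most $d/2$ coordinates above $2/d$, so $|f(x)|\le2/d$ with probability at least $1-2^{-s}$.

The proof of Lemma 4.1 does not use the shape of the domain. With $G=0$ and $d$ large, it shows that $2^{s-3}$ queries are needed at $\epsilon=1/(3s)$ and $\Delta=2/d$. For these parameters, (1) is $1/\sqrt d$ up to logarithms. The example also shows that the remark in [LR16, Section 6.2] that the simplex tolerates $\Delta$ of order $\epsilon$, made there without proof, cannot hold as stated. We leave open which bodies other than the ball have threshold (1).
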